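\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\hb}{h^{(b)}}

\title{A Short Proof of Asymptotic Optimality for\\ Convex Time Optimal Path Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time optimal path parametrization asks how fast an agent with limited actuation can follow a prescribed path. Spasojevic, Murali and Karaman showed that a linear-time backward-forward algorithm converges to the optimum as its grid is refined, provided that the constraints are convex and sufficiently regular, and that the largest feasible squared speed exceeds the smallest one at every point. We give a short, elementary proof of their theorem. The two passes of the algorithm are bounded from below by two explicit convex combinations of the extreme feasible profiles, with weights that are affine in the path parameter. No differential equation is solved, and no error is propagated from step to step. The only regularity required of the constraints is continuity, and the proof gives an explicit bound on how far the output can fall below the optimum.
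\end{abstract}

\section{Introduction}

Once the geometric path of a robot has been chosen, it remains to decide how fast to move along it. A car, for instance, has to brake ahead of a tight bend and may accelerate on the way out. Time optimal path parametrization seeks the speed profile that completes the path soonest within the limits of the actuators.

The earliest methods pieced this profile together from arcs of extreme acceleration \cite{Bobrow}. Later methods took the squared speed as the unknown, which turns many instances into convex programs \cite{Verscheure,LippBoyd}. A third family of methods sweeps through a grid on the path in linear time \cite{Consolini17,TOPPRA}. The algorithm of Pham and Pham \cite{TOPPRA} makes one backward pass and one greedy forward pass. Their optimality analysis treats polytopic constraints with at most finitely many zero-inertia points.

Spasojevic, Murali and Karaman \cite[Theorem~5]{SMK} proved that this algorithm converges to the continuous optimum for general convex constraints, assuming a local Lipschitz condition and a gap between the extreme feasible profiles. Theirs is the only proof we know at this level of generality. To bound the output from below, they track two feasible functions by two sequences that obey all of the discrete constraints. These sequences are built inductively from solutions of initial value problems, a comparison theorem, and an exponential bound on the accumulated error. To bound the output from above, they introduce a family of relaxed problems and prove that its optimum is continuous in the relaxation.

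Other nearby results answer different questions. Consolini et al.\ \cite{Lattice} solve the continuous problem by lattice methods when the acceleration bounds do not depend on the speed. Baier, Chahma and Lempio \cite{Baier} prove convergence of the set-valued Euler method under smooth state constraints, which concerns sets of trajectories and not a greedy selection. Wang et al.\ \cite{RDDP} prove optimality of a different, iterative algorithm for convex problems on a fixed grid.

This paper gives a simpler proof of the theorem of \cite{SMK}, and removes its Lipschitz condition (Theorem~\ref{thm:main}). It rests on two observations. First, each comparison sequence has to obey only \emph{one} of the two slope constraints. Second, such a sequence can be written down in closed form: take a convex combination of the extreme feasible profiles, and let its weight drift at a constant rate that pays for the discretization error of each step. Everything else that we need about the continuous problem comes from one estimate on chords (Lemma~\ref{lem:chord}). Beyond elementary analysis, we quote only the Arzel\`a--Ascoli theorem.

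Several ideas are borrowed. From \cite{SMK} we keep the formulation, the statement of Theorem~\ref{thm:envelope}, the plan of placing two sequences below the optimum by means of convex combinations, and the use of convexity in the forward induction. Gaining slack in a differential inequality through convexity is familiar from Hamilton--Jacobi theory; see Ishii \cite{Ishii}. Our upper bound is the classical compactness argument for Euler polygons, as used for Peano's existence theorem.

Section~\ref{sec:prelim} collects two facts from analysis, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:optimum} proves the chord estimate and identifies the optimum. Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:main} proves its convergence.

\section{Preliminaries on Non-Smooth Analysis}
\label{sec:prelim}

\begin{definition}
For $s<t$, the slope of the chord of a function $h$ is
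\[
h[s,t]=\frac{h(t)-h(s)}{t-s}.
\]
The upper and lower right Dini derivatives of $h$ are
\[
D^+h(s)=\limsup_{t\downarrow s}h[s,t],\quad
D^-h(s)=\liminf_{t\downarrow s}h[s,t].
\]
\end{definition}

The following mean value inequality is standard \cite{Kannan}.

\begin{lemma}\label{lem:mvt}
Let $h$ be continuous on $[s,t]$. If $D^+h\le c$ on $[s,t)$, then $h[s,t]\le c$. If $D^-h\ge c$ on $[s,t)$, then $h[s,t]\ge c$.
\end{lemma}

\begin{proof}
For the first claim, let $c'>c$. The function $h(r)-c'r$ takes smaller values immediately to the right of each $r\in[s,t)$, so its minimum on $[s,t]$ is attained at $t$. Hence $h[s,t]\le c'$, and we let $c'\downarrow c$. The second claim is the first applied to $-h$.
\end{proof}

We use the Arzel\`a--Ascoli theorem \cite[Theorem~7.25]{Rudin} in this form: a uniformly bounded sequence of functions on $[a,b]$ with a common Lipschitz constant has a uniformly convergent subsequence.

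\section{Problem Definition}
\label{sec:problem}

Let $s\in[a,b]$ denote position along the path, and $h(s)$ the squared speed. Throughout the paper, $B_l\le B_u$ are continuous functions on $[a,b]$, and $f^-\le f^+$ are continuous functions on the compact set
\[
F=\{(s,x) : a\le s\le b,\ B_l(s)\le x\le B_u(s)\}.
\]
We fix $B>0$ with $|f^\pm|\le B$. A function $h:[a,b]\to\mathbb{R}$ is \emph{feasible} if it is continuous, its graph lies in $F$, and
\[
f^-(s,h(s))\le D^-h(s)\le D^+h(s)\le f^+(s,h(s))
\]
for all $s\in[a,b)$. Problem $P$ is to minimize the traversal time $\int_a^b h(s)^{-1/2}\,ds$ over feasible $h$. This interpretation calls for $B_l\ge0$, but none of our proofs uses the sign of $B_l$. We call $P$ \emph{convex} if $f^-$ is convex and $f^+$ is concave in the second argument.

A \emph{discretization} $D$ consists of points $a=s_0<\dots<s_n=b$. Its steps are $d_i=s_{i+1}-s_i$, and its \emph{resolution} is $\Delta(D)=\max_i d_i$. On the interval $I_i=[B_l(s_i),B_u(s_i)]$ define, for $i<n$, the one-step maps
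\[
T_i^\pm(x)=x+d_i\,f^\pm(s_i,x).
\]
A sequence $(h_i)_{i=0}^n$ is \emph{admissible} if $h_i\in I_i$ for all $i$, and
\[
T_i^-(h_i)\le h_{i+1}\le T_i^+(h_i)\qquad(0\le i<n).
\]
We also regard such a sequence as the function $s_i\mapsto h_i$ on $D$.

\section{Characterization of Optimum}
\label{sec:optimum}

This section shows that a feasible problem has a largest and a smallest feasible function (Theorem~\ref{thm:envelope}). We begin with an estimate that feasible functions and admissible sequences have in common. For $\delta>0$, let $\omega(\delta)$ be the maximum of
\[
|f^\pm(s,x)-f^\pm(s',x')|
\]
over both signs and all pairs of points of $F$ with $|s-s'|\le\delta$ and $|x-x'|\le B\delta$. The function $\omega$ is non-decreasing and at most $2B$. By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{lem:chord}
Let $h$ be a feasible function or an admissible sequence. Then $h$ is $B$-Lipschitz. Moreover, for all $s<t$ in its domain and either endpoint $r\in\{s,t\}$,
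\begin{equation}\label{eq:chord}
\begin{aligned}
h[s,t]&\ge f^-(r,h(r))-\omega(t-s),\\
h[s,t]&\le f^+(r,h(r))+\omega(t-s).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
With $u$ ranging over the points of the domain in $[s,t)$,
\[
\inf_u f^-(u,h(u))\le h[s,t]\le\sup_u f^+(u,h(u)).
\]
For a function this is Lemma~\ref{lem:mvt}. For a sequence it holds because $h[s,t]$ is a weighted average of one-step slopes. In particular, $h$ is $B$-Lipschitz. Therefore $f^\pm(u,h(u))$ differs from $f^\pm(r,h(r))$ by at most $\omega(t-s)$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3(a)]{SMK}}]\label{thm:envelope}
The pointwise supremum and infimum of a non-empty family of feasible functions are feasible.
\end{theorem}

\begin{proof}
Let $g$ be the supremum; its graph lies in $F$. Fix $s<t$. Every member $h$ of the family satisfies $h\le g$, so \eqref{eq:chord} gives
\begin{align*}
\frac{g(t)-h(s)}{t-s}&\ge f^-(s,h(s))-\omega(t-s),\\
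\frac{h(t)-g(s)}{t-s}&\le f^+(t,h(t))+\omega(t-s).
\end{align*}
Choose members with $h(s)\to g(s)$ in the first line, and members with $h(t)\to g(t)$ in the second. In the limit,
\begin{align*}
g[s,t]&\ge f^-(s,g(s))-\omega(t-s),\\
g[s,t]&\le f^+(t,g(t))+\omega(t-s).
\end{align*}
Thus $|g[s,t]|\le3B$, so $g$ is continuous, and letting $t\downarrow s$ shows that $g$ is feasible. For the infimum, apply this to the functions $-h$. They are the feasible functions of the problem with bounds $-B_u\le-B_l$ and slope bounds $-f^+(s,-x)\le-f^-(s,-x)$.
\end{proof}

When $P$ is feasible, we write $\overline h$ and $\underline h$ for the supremum and infimum of all feasible functions. Increasing $h$ cannot increase the traversal time, so $\overline h$ is optimal.

\section{Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:bf} is the method of \cite{TOPPRA} in the form analyzed in \cite{SMK}. We make explicit the restriction to the intervals $I_i$, outside which $f^\pm(s_i,\cdot)$ are undefined. The backward pass computes a ceiling $\hb_i$ that leaves room to brake. The forward pass accelerates as much as this ceiling allows.

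\begin{algorithm}
\DontPrintSemicolon
\caption{Backward-Forward Algorithm}\label{alg:bf}
$\hb_n\leftarrow B_u(s_n)$\;
\For{$i=n-1,\dots,0$}{
$\hb_i\leftarrow\max\{x\in I_i : T_i^-(x)\le\hb_{i+1}\}$\;
(return null if this set is empty)\;
}
$\hat h_0\leftarrow\hb_0$\;
\For{$i=0,\dots,n-1$}{
$\hat h_{i+1}\leftarrow\min\{\hb_{i+1},\,T_i^+(\hat h_i)\}$\;
(return null if $\hat h_{i+1}\notin I_{i+1}$)\;
}
\Return $(\hat h_i)_{i=0}^n$\;
\end{algorithm}

The set in the backward pass is compact, so it has a maximum whenever it is non-empty. The \emph{error} of the output is
\[
\rho=\max_{0\le i\le n}|\hat h_i-\overline h(s_i)|.
\]

\section{Asymptotic Optimality}
\label{sec:main}

We now prove \cite[Theorem~5]{SMK} without its Lipschitz condition. The hypotheses are compared in Remark~\ref{rem:hyp}.

\begin{theorem}\label{thm:main}
Let $P$ be as in Section~\ref{sec:problem}. Assume that $P$ is convex and feasible, and that $\overline h(s)>\underline h(s)$ for all $s\in[a,b]$. Then for each $\epsilon>0$ there is $\eta>0$ such that, on every discretization $D$ with $\Delta(D)\le\eta$, Algorithm~\ref{alg:bf} returns an admissible sequence with error $\rho<\epsilon$.
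\end{theorem}

\begin{proof}
The first part of the proof shows that the output is admissible and bounds it from below. The second part bounds every admissible sequence from above.

\smallskip
\emph{Part 1: admissibility and the lower bound.}
By Theorem~\ref{thm:envelope}, the gap $w=\overline h-\underline h$ is continuous, so $m=\min w>0$. Put
\begin{equation}\label{eq:theta}
\Delta=\Delta(D),\quad \gamma=\omega(\Delta),\quad
\theta=\frac{2B\Delta+2\gamma(b-a)}{m}.
\end{equation}
Since $\theta\to0$ as $\Delta\to0$, we may assume $\theta\le1$.

Write $H_\lambda=\overline h-\lambda w$. For all $\lambda\in[0,1]$ and $i<n$,
\begin{equation}\label{eq:step}
\begin{aligned}
T_i^-(H_\lambda(s_i))&\le H_\lambda(s_{i+1})+\gamma d_i,\\
T_i^+(H_\lambda(s_i))&\ge H_\lambda(s_{i+1})-\gamma d_i.
\end{aligned}
\end{equation}
For $\lambda=0$ and $\lambda=1$ this is Lemma~\ref{lem:chord}, applied to $\overline h$ and $\underline h$. It extends to all $\lambda\in[0,1]$ because $T_i^-$ is convex and $T_i^+$ is concave.

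We absorb the terms $\gamma d_i$ by letting $\lambda$ drift. Define
\[
\alpha_i=\frac{\gamma(b-s_i)}{m},\quad
y_i=H_{\alpha_i}(s_i),\quad
z_i=H_{\theta-\alpha_i}(s_i).
\]
By \eqref{eq:theta}, $\theta-2\alpha_i\ge2B\Delta/m$. Hence both weights lie in $[0,\theta]$, both $y_i$ and $z_i$ lie in $I_i$, and $y_i-z_i\ge2B\Delta$. As $(\alpha_i-\alpha_{i+1})\,w(s_{i+1})\ge\gamma d_i$, estimate \eqref{eq:step} gives
\begin{equation}\label{eq:barrier}
\begin{aligned}
y_{i+1}&\ge H_{\alpha_i}(s_{i+1})+\gamma d_i\ge T_i^-(y_i),\\
z_{i+1}&\le H_{\theta-\alpha_i}(s_{i+1})-\gamma d_i\le T_i^+(z_i).
\end{aligned}
\end{equation}
The maps $T_i^\pm$ move points by at most $B\Delta$, so it follows that
\begin{equation}\label{eq:gap}
z_{i+1}\le z_i+B\Delta\le y_i-B\Delta\le y_{i+1}.
\end{equation}

\emph{The backward pass succeeds, with $\hb_i\ge y_i$.}
This holds for $i=n$. If it holds for $i+1$, then $T_i^-(y_i)\le y_{i+1}\le\hb_{i+1}$. Thus $y_i$ belongs to the set whose maximum is $\hb_i$.

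\emph{The forward pass succeeds, with $z_i\le\hat h_i\le\hb_i$.}
This holds for $i=0$, since $\hat h_0=\hb_0\ge y_0$. Suppose it holds for some $i<n$, and consider the two inequalities
\begin{equation}\label{eq:invariant}
T_i^-(x)\le\hb_{i+1},\qquad T_i^+(x)\ge z_{i+1}.
\end{equation}
The first holds at $x=\hb_i$ by definition, and the second holds at $x=z_i$ by \eqref{eq:barrier}. By \eqref{eq:gap}, each also holds at the other point:
\begin{align*}
T_i^-(z_i)&\le z_i+B\Delta\le y_{i+1}\le\hb_{i+1},\\
T_i^+(\hb_i)&\ge\hb_i-B\Delta\ge y_i-B\Delta\ge z_{i+1}.
\end{align*}
Convexity of $T_i^-$ and concavity of $T_i^+$ give \eqref{eq:invariant} on all of $[z_i,\hb_i]$, and in particular at $x=\hat h_i$. We also have $T_i^-\le T_i^+$ and $z_{i+1}\le\hb_{i+1}$. Together, these four inequalities say that
\[
\max\{z_{i+1},T_i^-(\hat h_i)\}\le\min\{\hb_{i+1},T_i^+(\hat h_i)\}=\hat h_{i+1}.
\]
So $\hat h_{i+1}$ lies both in $[z_{i+1},\hb_{i+1}]\subseteq I_{i+1}$ and in $[T_i^-(\hat h_i),T_i^+(\hat h_i)]$. This completes the induction and shows that the output is admissible. Moreover,
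\begin{equation}\label{eq:lower}
\hat h_i\ge z_i\ge\overline h(s_i)-\theta\,w(s_i).
\end{equation}
Hence $\hat h_i>\overline h(s_i)-\epsilon$ for all $i$ once $\Delta$ is small enough.

\smallskip
\emph{Part 2: the upper bound.}
We claim that, once $\Delta$ is small enough, every admissible sequence satisfies $h_i<\overline h(s_i)+\epsilon$ for all $i$. Otherwise there are admissible sequences violating this bound on discretizations $D_k$ with $\Delta(D_k)\to0$. Their piecewise linear interpolants $g_k$ are uniformly bounded and $B$-Lipschitz. Passing to a subsequence, we may assume that they converge uniformly to a continuous function $g$. Every point of the graph of $g$ is a limit of points $(\sigma_k,g_k(\sigma_k))\in F$ with $\sigma_k\in D_k$, so this graph lies in $F$.

Fix $s<t$. For large $k$, apply \eqref{eq:chord} to the first and last points of $D_k\cap[s,t]$. These points tend to $s$ and $t$ and are at most $t-s$ apart. Since $\omega$ is non-decreasing, we obtain in the limit
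\begin{align*}
g[s,t]&\ge f^-(s,g(s))-\omega(t-s),\\
g[s,t]&\le f^+(s,g(s))+\omega(t-s).
\end{align*}
Letting $t\downarrow s$ shows that $g$ is feasible, so $g\le\overline h$. Then $g_k<\overline h+\epsilon$ for large $k$, a contradiction. Together with Part~1, this proves the theorem.
\end{proof}

\begin{remark}
Part~1 is quantitative. Under the hypotheses of Theorem~\ref{thm:main}, the output is admissible and satisfies \eqref{eq:lower} whenever the number $\theta$ in \eqref{eq:theta} is at most $1$. If $f^\pm$ are Lipschitz on all of $F$, then $\theta=O(\Delta)$. Part~2 gives no rate for the error in the other direction.
\end{remark}

\begin{remark}\label{rem:hyp}
In \cite[Theorem~5]{SMK} it is also assumed that $B_l<B_u$, which follows from $\underline h<\overline h$, and that $f^\pm$ are Lipschitz on closed strips lying strictly between $B_l$ and $B_u$. Convexity already provides this in the second argument, so the generality we gain concerns the dependence on $s$.

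Convexity enters \cite{SMK} through its Theorem~3(c). It is not repeated in the statement of Theorem~5 there, but it is used in the proof, and it cannot be omitted. On $[0,1]$, take $B_l\equiv0$, $B_u(s)=3+s^2$, $f^-\equiv-4$ and
\[
f^+(s,x)=2s-2\sqrt{3+s^2-x}.
\]
Both $B_u$ and $2-2s$ are feasible, so $\overline h=B_u>\underline h$. Every hypothesis except concavity of $f^+$ holds, including the Lipschitz condition. The backward pass gives $\hb_i=B_u(s_i)$. Since $f^+(s,3)=0$, the forward pass gives $\hat h_i=3$ for all $i$, and $\rho=1$ on every discretization.
\end{remark}

\section{Conclusion}

We have given an elementary proof that the backward-forward algorithm is asymptotically optimal for feasible convex problems with continuous data whose extreme feasible profiles never meet. One chord estimate yields the feasibility of these profiles, the error of a single step, and the feasibility of limits of admissible sequences. Two explicit sequences, each obeying a single slope constraint, then control the two passes. They take the place of the initial value problems and the error propagation in the original proof.

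\end{document}
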